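# On the long-horizon behavior of closed-loop equilibrium strategies for mean-field stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider time-inconsistent linear quadratic problems with conditional mean-field terms, constant coefficients and positive definite running weights. We ask whether the linear closed-loop equilibrium settles down as the horizon grows. There are two notions of equilibrium, Yong's game strategy and Wang's variational strategy, and they agree when the state equation has no mean-field terms.

For the game strategy we find a sharp threshold. If the system is stabilizable and the weights on fluctuations are at most twice those on conditional means, the strategy converges exponentially to the unique stationary one. For every ratio larger than two, every smooth flow on a closed manifold can be approximated on an attracting invariant manifold of the Riccati system of a stabilizable problem of sufficiently high dimension.

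For the variational strategy, the same universality occurs with no mean-field term in the cost. It is caused by one mean-field term in the drift, whose relative effect on the cost of every control is arbitrarily small. For these problems the game strategy converges.

**Keywords.** Mean-field linear quadratic problems, time inconsistency, closed-loop equilibrium strategies, Riccati system, long-horizon limit, realization of vector fields.

**AMS Mathematics subject classification.** 93E20, 49N10, 49N70, 37D10.

## 1. Introduction

Let $W$ be a one-dimensional Brownian motion on a complete probability space, with augmented natural filtration $\{\mathcal F_t\}$, and let $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For a symmetric matrix $P$, write $P(x,y)=\langle Px,y\rangle$ and $P[x]=P(x,x)$. Given an initial pair $(t,x)$ and a square integrable, progressively measurable control $u$ with values in $\mathbb R^m$, consider the equation in $\mathbb R^n$

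$$\begin{cases}dX=[AX+\widetilde A\mathbb E_tX+Bu+\widetilde B\mathbb E_tu]\,ds+[CX+\widetilde C\mathbb E_tX+Du+\widetilde D\mathbb E_tu]\,dW(s),\\ X(t)=x.\end{cases}\tag{1.1}$$

With $\xi=(X,u)$, the cost functional is

$$J(t,x;u)=\frac12\mathbb E_t\Big\{\int_t^T\big(\ell_1[\mathbb E_t\xi]+\ell_2[\xi-\mathbb E_t\xi]\big)ds+G_1[\mathbb E_tX(T)]+G_2[X(T)-\mathbb E_tX(T)]\Big\}.\tag{1.2}$$

Thus $\ell_1,G_1$ weigh the conditional means and $\ell_2,G_2$ weigh the fluctuations around them.

**Problem (MF-SLQ).** Minimize (1.2) subject to (1.1).

If the coefficients with a tilde vanish, $\ell_1=\ell_2$ and $G_1=G_2$, this is the classical stochastic linear quadratic (SLQ) problem. Under positivity and stabilizability, its optimal feedback converges exponentially as $T\to\infty$ to a stationary feedback (Sun–Wang–Yong [15]). Hence a controller need not know a distant horizon accurately. The same holds for pre-committed solutions of mean-field problems; see Sun–Yong [16] and Bayraktar–Jian [2].

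In general Problem (MF-SLQ) is time inconsistent, and one looks for equilibria instead of optima (Björk–Khapko–Murgoci [3], Hu–Jin–Zhou [11]). Yong [20] constructed a closed-loop equilibrium as a limit of multi-person differential games, and obtained a Riccati system of two equations. Wang [18] used spike variations and an auxiliary state, and obtained a system of four equations. The two strategies agree when (1.1) has no mean-field terms, and in general they differ. Both works fix the horizon.

This leaves two questions. Does an equilibrium become independent of a distant horizon? And is the discrepancy found in [18] merely quantitative, or can the two notions predict different kinds of behavior?

The usual monotonicity argument is unavailable, since an equilibrium does not minimize the cost. Chen–Li–Wang [5] point out this obstacle for non-exponential discounting, and construct stationary equilibria by a fixed point theorem. For ordinary linear quadratic games, Weeren–Schumacher–Engwerda [19] analyzed the scalar two-player case. Salizzoni–Hall–Kamgarpour [13] found numerical evidence of cycles and other non-convergent orbits in discrete time. We know of no earlier result on the long-horizon limit of closed-loop equilibria for Problem (MF-SLQ).

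We answer both questions for constant coefficients, positive definite running weights and nonnegative terminal weights.

- If $\ell_2\le2\ell_1$, $G_2\le 2G_1$ and the auxiliary state equation is stabilizable, Yong's strategy converges exponentially (Theorem 2.1). The dimensions and the size of the coefficients are arbitrary.

- The constant 2 is sharp. For each $\kappa>2$, stabilizable problems with $\ell_2=\kappa\ell_1$ reproduce any smooth flow on a closed manifold, up to an arbitrarily small error in the vector field (Theorem 2.2). The dimensions depend on the flow and on the accuracy. These problems have no mean-field terms in (1.1), so the result applies to both notions. Periodic and chaotic dynamics occur on open sets of data.

- For Wang's strategy, the same universality occurs when the cost has no mean-field terms and the only one in (1.1) is $\widetilde B\mathbb E_tu$ (Theorem 2.3). The functional $J$ can be kept within a factor $1\pm\varepsilon$ of a time-consistent one, uniformly over horizons and controls. Yong's strategy for the same problem converges.

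The convergence proof uses the infinitesimal form of Thompson's metric, which Gaubert–Qu [9] applied to order-preserving Riccati flows. Here an energy identity takes the place of order preservation. Realization of arbitrary dynamics is known in other settings, such as competing species (Smale [14]), optimal growth (Boldrin–Montrucchio [4]) and learning in games (Andrade–Frongillo–Piliouras [1]). The plan of realizing a dense set of vector fields on invariant manifolds comes from work on parabolic equations (Poláčik [12], Vakulenko [17]).

Section 2 contains the definitions and the main results. Section 3 contains the proofs, and Section 4 lists some remaining questions.

## 2. Preliminary notations and main results

Put $\mathscr A=A+\widetilde A$, and define $\mathscr B,\mathscr C,\mathscr D$ in the same way. Write

$$\ell_1=\begin{pmatrix}\mathscr Q&\mathscr S^\top\\ \mathscr S&\mathscr R\end{pmatrix},\qquad \ell_2=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}.$$

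In the notation of [18], $G_2=G$ and $G_1=G+\widetilde G$. The auxiliary state equation is

$$d\mathscr X=(\mathscr A\mathscr X+\mathscr Bu)\,ds+(\mathscr C\mathscr X+\mathscr Du)\,dW(s).\tag{2.1}$$

For a gain $\Theta\in\mathbb R^{m\times n}$, let $\ell_i^\Theta[x]=\ell_i[(x,\Theta x)]$ and

$$F=\mathscr A+\mathscr B\Theta,\quad H=\mathscr C+\mathscr D\Theta,\quad \widetilde F=\widetilde A+\widetilde B\Theta,\quad \widetilde H=\widetilde C+\widetilde D\Theta.$$

We use two hypotheses.

**(H1)** All coefficients are constant, $\ell_1,\ell_2>0$ and $G_1,G_2\ge0$.

**(H2)** Equation (2.1) is stabilizable in mean square. Equivalently, there are a gain $\Theta^\circ$ and a matrix $P^\circ>0$ with $F^{\circ\top}P^\circ+P^\circ F^\circ+H^{\circ\top}P^\circ H^\circ=-I$.

**Definition 2.1** ([18]). A function $\Theta\in L^2(0,T;\mathbb R^{m\times n})$ is a *closed-loop equilibrium strategy* (CLES) if, for every initial state, $t\in[0,T)$ and $v\in\mathbb R^m$,

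$$\liminf_{\varepsilon\downarrow0}\frac{J(t,\mathscr X(t);u^\varepsilon)-J(t,\mathscr X(t);u)}{\varepsilon}\ge0.$$

Here $\mathscr X$ and $\mathscr X^\varepsilon$ solve (2.1) under $u=\Theta\mathscr X$ and $u^\varepsilon=\Theta\mathscr X^\varepsilon+vI_{[t,t+\varepsilon]}$, respectively.

From now on, gains and Riccati variables are functions of the remaining time $\tau=T-t$, and a prime denotes $d/d\tau$. Consider the relation

$$\mathcal K\Theta+\mathscr S+\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C=0,\qquad \mathcal K:=\mathscr R+\mathscr D^\top U_2\mathscr D,\tag{2.2}$$

and the system

$$\begin{cases}
U_1'=F^\top U_1+U_1F+H^\top U_2H+\ell_1^\Theta,\\
U_2'=F^\top U_2+U_2F+H^\top U_2H+\ell_2^\Theta-\widetilde F^\top U_3-U_3^\top\widetilde F\\
\qquad\quad-\widetilde H^\top U_3H-H^\top U_3^\top\widetilde H+\widetilde H^\top U_4\widetilde H,\\
U_3'=A^\top U_3+U_3F+C^\top U_3H-C^\top U_4\widetilde H-U_4\widetilde F+Q+S^\top\Theta,\\
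U_4'=A^\top U_4+U_4A+C^\top U_4C+Q,\\
U_1(0)=G_1,\qquad U_2(0)=U_3(0)=U_4(0)=G_2.
\end{cases}\tag{2.3}$$

By [18, Theorem 2.1], a square integrable gain is a CLES if and only if the corresponding solution of (2.3) satisfies (2.2) and $\mathcal K\ge0$ almost everywhere.

The *game strategy* is the gain determined by (2.2) together with

$$U_i'=F^\top U_i+U_iF+H^\top U_2H+\ell_i^\Theta,\qquad U_i(0)=G_i,\qquad i=1,2.\tag{2.4}$$

For $S=\mathscr S=0$ this is the equilibrium of Yong [20]; see [18, (2.29)–(2.30)]. If (1.1) has no mean-field terms, the first two equations of (2.3) reduce to (2.4).

**Lemma 2.1.** *Under (H1), each of (2.3) and (2.4), coupled with (2.2), has a unique solution on $[0,\infty)$, and $U_1,U_2\ge0$. In particular, there is exactly one CLES for each horizon.*

We denote the resulting gains by $\Theta^*(\tau)$ for (2.3) and $\widehat\Theta(\tau)$ for (2.4).

### I. Convergence to a stationary strategy

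Let $\Gamma=\{(G_1,G_2):0\le G_2\le2G_1\}$.

**Theorem 2.1.** *Suppose that (H1) and (H2) hold and that $\ell_2\le2\ell_1$. Then (2.2), (2.4) has exactly one stationary point $U^\infty=(U_1^\infty,U_2^\infty)$ with nonnegative components. Both components are positive definite, and the associated gain $\Theta^\infty$ stabilizes (2.1). For every bounded subset of $\Gamma$ there are $K,b>0$ such that, for all terminal weights in that subset,*

$$|U(\tau)-U^\infty|+|\widehat\Theta(\tau)-\Theta^\infty|\le Ke^{-b\tau},\qquad\tau\ge0.$$

*If (H1) holds and (H2) fails, the solution of (2.2), (2.4) is unbounded.*

### II. Beyond the threshold

Fix an integer $r\ge1$ and a smooth compact manifold $M$ without boundary. Let $\mathcal V$ be a smooth vector field on an open subset of a Euclidean space, with flow $\varphi_\tau$. We call a compact invariant $C^{r+1}$ submanifold $N$ *normally attracting* if, for some $K,b>0$,

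$$\|D^\perp\varphi_\tau(x)\|\,\max\big\{1,\|(D\varphi_\tau|_{T_xN})^{-1}\|\big\}^{r+1}\le Ke^{-b\tau},\qquad x\in N,\ \tau\ge0.$$

Here $D^\perp\varphi_\tau$ is the derivative induced on the quotient by $TN$.

**Definition 2.2.** The field $\mathcal V$, with an initial point $x_0$ and a smooth output map $\theta$, *realizes* a $C^r$ vector field $g$ on $M$ if there is a $C^{r+1}$ embedding $\iota$ of $M$ such that:

1. $D\iota\, g=\mathcal V\circ\iota$, and $\iota(M)$ is normally attracting;
2. the orbit of $x_0$ tends to $\iota(M)$;
3. $\theta\circ\iota$ is an embedding.

We say that *the CLES realizes $g$* if this holds for a closed subsystem of (2.2)–(2.3) that determines the gain. The initial point is given by the terminal weights, and the output is the gain.

Orbits attracted to a normally attracting manifold have an asymptotic phase [7, 10]. So if the CLES realizes $g$, there are an embedding $\vartheta:M\to\mathbb R^{m\times n}$ and a point $z_*\in M$ such that

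$$|\Theta^*(\tau)-\vartheta(\varphi^g_\tau(z_*))|\le Ke^{-b\tau},\tag{2.5}$$

where $\varphi^g$ is the flow of $g$.

**Theorem 2.2.** *Let $\kappa>2$ and $\varepsilon>0$, and let $f$ be a smooth vector field on $M$. There are dimensions $n,m$ and a problem satisfying (H1) and (H2), with*

$$dX=AX\,ds+(CX+Du)\,dW,\qquad \ell_1=I,\quad\ell_2=\kappa I,\quad G_1=G_2=0,$$

*whose CLES $\Theta^*=\widehat\Theta$ realizes a field $g$ with $\|g-f\|_{C^r}<\varepsilon$. The realizing system can be taken to be (2.4), and the invariant manifold consists of pairs of positive definite matrices.*

Every point of this manifold is an admissible pair of terminal weights. Hence every orbit of $g$ is followed exactly by some equilibrium.

**Corollary 2.1.** *Let $\kappa_0>2$. Consider problems with no mean-field terms in (1.1) and with zero terminal weights. In suitable dimensions, each of the following holds on a nonempty open set of data $(A,B,C,D,\ell_1,\ell_2)$ satisfying (H1), (H2) and $\ell_2<\kappa_0\ell_1$.*

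*(i) The gain $\Theta^*(\tau)$ is asymptotic to a nonconstant periodic function.*

*(ii) System (2.4) has at least a prescribed number of attracting, positive definite stationary points.*

*(iii) The solution of (2.4) is attracted to an invariant manifold carrying an Anosov flow.*

### III. Variational strategy vs game strategy

Theorem 2.1 allows mean-field terms of any size in (1.1). The next result shows that it has no analogue for $\Theta^*$.

**Theorem 2.3.** *Let $\varepsilon>0$, and let $f$ be a smooth vector field on $M$. There are dimensions $n,m$ and a problem satisfying (H1) and (H2), with*

$$\ell_1=\ell_2,\qquad G_1=G_2,\qquad\widetilde A=0,\quad\widetilde C=0,\quad\widetilde D=0,$$

*for which the following hold.*

*(i) Let $J_0$ be the classical SLQ functional obtained by deleting $\widetilde B\mathbb E_tu$ from (1.1). Then $(1-\varepsilon)J_0\le J\le(1+\varepsilon)J_0$ for all horizons, initial pairs and controls.*

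*(ii) The game strategy $\widehat\Theta(\tau)$ converges exponentially.*

*(iii) The CLES realizes a field $g$ with $\|g-f\|_{C^r}<\varepsilon$.*

**Remark 2.1.** In (i) the mean-field term is small in its effect on the cost. We do not claim that $\widetilde B$ is small in norm, and the other coefficients grow as $\varepsilon\to0$. The construction uses a strong multiplicative noise, under which conditional means decay quickly. The term $\widetilde B\mathbb E_tu$ then hardly affects (1.1), while $\widetilde Bu$ still acts fully in (2.1).

## 3. Proof of the main results

The letter $K$ denotes a constant that may change from line to line.

### I. Solvability and uniform bounds

*Proof of Lemma 2.1.* System (2.4) consists of the first two equations of (2.3) for the problem whose state equation is (2.1). It therefore suffices to treat (2.3).

Fix a square integrable gain and $\tau>0$. Let $\mathscr X$ solve (2.1) under $u(s)=\Theta(\tau-s)\mathscr X(s)$. Let $X$ solve

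$$dX=(AX+Bu)\,ds+(CX+Du)\,dW$$

under the same control, with $X(0)=\mathscr X(0)=x$. The difference $\Delta=X-\mathscr X$ satisfies

$$d\Delta=(A\Delta-\widetilde F\mathscr X)\,ds+(C\Delta-\widetilde H\mathscr X)\,dW.$$

Apply Itô's formula to $U_2[\mathscr X]+2\langle U_3\mathscr X,\Delta\rangle+U_4[\Delta]$, with the matrices evaluated at $\tau-s$. This gives

$$U_2(\tau)[x]=\mathbb E\Big\{\int_0^\tau\ell_2[(X,u)]\,ds+G_2[X(\tau)]\Big\}\ge0.\tag{3.1}$$

Hence $\mathcal K\ge\mathscr R>0$. So (2.2) determines $\Theta$, and (2.3) becomes a smooth autonomous equation. This proves uniqueness and local existence.

Let $V$ solve $V'=F^\top V+VF+H^\top VH+\Theta^\top\Theta$ with $V(0)=0$, so that $V(\tau)[x]=\mathbb E\int_0^\tau|u|^2ds$. Choose $\delta>0$ with $\ell_1,\ell_2\ge\delta I$. For $\tau\le T$ in the interval of existence, (3.1) and the standard estimate for $X$ give

$$\delta V\le U_2\le K_T(I+V).$$

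The matrix $Y=U_1-\delta V$ therefore satisfies $Y'\ge F^\top Y+YF$ and $Y(0)\ge0$. Thus $Y\ge0$, and

$$U_1\ge0,\qquad 0\le U_2\le K_T(I+U_1).$$

By (2.2), $\Theta$ minimizes the right side of the first equation of (2.3). Comparison with the zero gain gives

$$U_1'\le\mathscr A^\top U_1+U_1\mathscr A+\mathscr C^\top U_2\mathscr C+\mathscr Q.$$

Gronwall's inequality for $\operatorname{tr}U_1$ now bounds $U_1$, and hence $U_2$ and $\Theta$. The equations for $U_3,U_4$ are then linear with bounded coefficients, so the solution is global. ∎

In the rest of this subsection and in the next one, $U=(U_1,U_2)$ solves (2.2), (2.4).

**Lemma 3.1.** *Under (H1), (H2) and $\ell_2\le2\ell_1$, the cone $\Gamma$ is forward invariant. Solutions starting in a bounded subset of $\Gamma$ are uniformly bounded on $[0,\infty)$.*

*Proof.* The matrix $Y=2U_1-U_2$ satisfies

$$Y'=F^\top Y+YF+H^\top U_2H+(2\ell_1-\ell_2)^\Theta.\tag{3.2}$$

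The last two terms are nonnegative, which proves invariance.

Fix $\tau$ and $x$. For deterministic pairs $\zeta=(y,v)$ on $[0,\tau]$ with $\dot y=\mathscr Ay+\mathscr Bv$, define the nonnegative quadratic forms

$$L_i[\zeta]=\int_0^\tau\ell_i[\zeta]\,ds+G_i[y(\tau)],\qquad \mathcal N[\zeta]=\int_0^\tau U_2(\tau-s)[\mathscr Cy+\mathscr Dv]\,ds.$$

If $y(0)=x$, completion of squares gives

$$(L_1+\mathcal N)[\zeta]=U_1(\tau)[x]+\int_0^\tau\mathcal K[v-\Theta y]\,ds.$$

Let $\xi$ and $\xi^\circ$ be the pairs generated from $x$ by the gains $\Theta(\tau-s)$ and $\Theta^\circ$. Then $\xi$ minimizes $L_1+\mathcal N$, so

$$(L_1+\mathcal N)(\xi,\xi^\circ)=(L_1+\mathcal N)[\xi].$$

Also $U_2(\tau)[x]=(L_2+\mathcal N)[\xi]$ and $L_2\le2L_1$. Therefore

$$\begin{aligned}U_2(\tau)[x]&\le2(L_1+\mathcal N)(\xi,\xi^\circ)-\mathcal N[\xi]\\&=2L_1(\xi,\xi^\circ)+\mathcal N[\xi^\circ]-\mathcal N[\xi-\xi^\circ].\end{aligned}\tag{3.3}$$

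Fix $T$, let $k$ be the least number with $U_2\le kP^\circ$ on $[0,T]$, and take $\tau\le T$. The matrix $F^\circ$ is Hurwitz. For $y(s)=e^{sF^\circ}x$, (H2) gives

$$\int_0^\infty P^\circ[H^\circ y]\,ds=P^\circ[x]-\int_0^\infty|y|^2ds\le(1-\delta)P^\circ[x]$$

with some $\delta>0$. Consequently, with $K$ independent of $T$,

$$\mathcal N[\xi^\circ]\le(1-\delta)kP^\circ[x],\qquad L_1[\xi^\circ]\le KP^\circ[x],$$

$$L_1[\xi]\le U_1(\tau)[x]\le(K+k)P^\circ[x].$$

By (3.3) and the Cauchy–Schwarz inequality, $\delta k\le2\sqrt{K(K+k)}$. This bounds $k$, and then $U_1$, independently of $T$. ∎

### II. An energy identity for the linearized system

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, let $U(0)$ range over a bounded subset of $\Gamma$. There are $K,b>0$ such that every solution $V=(V_1,V_2)$ of the linearization of (2.2), (2.4) along $U$ satisfies $|V(\tau)|\le Ke^{-b\tau}|V(0)|$.*

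*Proof.* **Step 1. The linearized equations.** Put

$$\Xi=\mathscr B^\top U_2+\mathscr D^\top U_2H+S+R\Theta.$$

The variation of the gain is $\check\Theta=-\mathcal K^{-1}(\mathscr B^\top V_1+\mathscr D^\top V_2H)$. By (2.2) it drops out of the first equation. Thus

$$\begin{aligned}V_1'&=F^\top V_1+V_1F+H^\top V_2H,\\ V_2'&=F^\top V_2+V_2F+H^\top V_2H+\Xi^\top\check\Theta+\check\Theta^\top\Xi.\end{aligned}\tag{3.4}$$

All coefficients are bounded by Lemma 3.1, so $|V|\le K|V(0)|$ on $[0,2]$. Since $F$ is bounded and $\ell_i>0$, variation of constants in (2.4) gives $U_i(\tau)\ge K^{-1}I$ for $\tau\ge1$.

**Step 2. Two test trajectories.** Fix $\tau\ge2$ and $x_0\in\mathbb R^n$. For $0\le s\le\tau-1$, evaluate all matrices at $\tau-s$ and solve

$$\dot x=Fx,\qquad\dot e=Fe+\mathscr Bw,\qquad w=\mathcal K^{-1}\Xi x,\qquad x(0)=x_0,\quad e(0)=0.$$

We have $\frac d{ds}U_1[x]\le-K^{-1}U_1[x]$, so the evolution generated by $F$ is uniformly exponentially stable. The system for $(x,e)$ is triangular. Hence, for some $a>0$,

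$$|x(s)|+|e(s)|\le Ke^{-as}|x_0|.\tag{3.5}$$

Put $\xi=(x,\Theta x)$, $\zeta=(e,\Theta e+w)$, $h=Hx$ and $k=He+\mathscr Dw$. From (2.2) and (2.4),

$$\begin{aligned}-\tfrac d{ds}U_2[x]&=U_2[h]+\ell_2[\xi],\\
-\tfrac d{ds}U_2(x,e)&=U_2(h,k)+\ell_2(\xi,\zeta)-\langle\Xi x,w\rangle,\\
-\tfrac d{ds}U_1[e]&=U_2[k]+\ell_1[\zeta]-\mathcal K[w].\end{aligned}$$

Add these with coefficients $1,-2,2$. The last terms cancel because $\mathcal Kw=\Xi x$. With $\omega=\frac12(U_2[h]+U_2[h-2k])$, we obtain

$$-\frac d{ds}\Big(U_2[x-e]+(2U_1-U_2)[e]\Big)=\omega+\ell_2[\xi-\zeta]+(2\ell_1-\ell_2)[\zeta].\tag{3.6}$$

On the other hand, $\langle\Xi x,\check\Theta x\rangle=-V_1(x,\mathscr Bw)-V_2(h,\mathscr Dw)$. So (3.4) gives

$$-\frac d{ds}\Big(V_2[x]-2V_1(x,e)\Big)=V_2(h,h-2k).\tag{3.7}$$

**Step 3. Contraction.** The function $x-e$ starts at $x_0$ and has speed at most $K|x_0|$. Hence

$$\int_0^1\ell_2[\xi-\zeta]\,ds\ge2\delta\, U_2(\tau)[x_0]$$

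for some uniform $\delta>0$. The expression differentiated in (3.6) is nonnegative by Lemma 3.1, and $2\ell_1-\ell_2\ge0$. Integrating (3.6), we get

$$\int_0^{\tau-1}\omega\,ds\le(1-2\delta)U_2(\tau)[x_0].$$

By (3.5), $0\le\omega\le Ke^{-2as}|x_0|^2$. We can therefore choose $b\in(0,a)$, independently of $\tau$ and $x_0$, so that

$$\int_0^{\tau-1}e^{bs}\omega\,ds\le(1-\delta)U_2(\tau)[x_0].\tag{3.8}$$

Let $\beta=\|U_2^{-1/2}V_2U_2^{-1/2}\|$, in operator norm. Then $|V_2(h,h-2k)|\le\beta(\tau-s)\,\omega$. Integrate (3.7), bound the endpoint term by (3.5), and use (3.8). Taking the supremum over $x_0$ gives

$$e^{b\tau}\beta(\tau)\le(1-\delta)\sup_{1\le\sigma\le\tau}e^{b\sigma}\beta(\sigma)+K|V(0)|.$$

It follows that $|V_2(\tau)|\le Ke^{-b\tau}|V(0)|$. Variation of constants in the first equation of (3.4) gives the same bound for $V_1$. ∎

### III. Functions generated by the equilibrium rule

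Fix $\kappa>2$. A *gate* is a function of finitely many variables $z_i\ge0$ of the form

$$\mathfrak g(z)=\kappa q+\sum_i(c_i+d_i\theta)^2z_i+\kappa\theta^2,\qquad \theta=-\frac{\sum_ic_id_iz_i}{1+\sigma},\quad\sigma=\sum_id_i^2z_i,$$

where $q\ge0$ and $c_i,d_i\in\mathbb R$. Thus $\theta$ is optimal when the control has weight 1, and is then charged with weight $\kappa$. Expanding,

$$\mathfrak g(z)=\kappa q+\sum_ic_i^2z_i+\frac{\kappa-2-\sigma}{(1+\sigma)^2}\Big(\sum_ic_id_iz_i\Big)^2.\tag{3.9}$$

Let $\mathfrak B=[0,3]^p$. Let $\mathcal P$ be the closure in $C^{r+2}(\mathfrak B)$ of the functions obtained from the coordinates by finitely many applications of gates.

**Lemma 3.3.** *The set $\mathcal P$ contains every smooth, strictly positive function on $\mathfrak B$.*

*Proof.* Gates are smooth on the closed orthant, so $\mathcal P$ is stable under gates. Taking $d_i=0$ shows that $\mathcal P$ is a convex cone containing the nonnegative constants. All limits below are in $C^{r+2}(\mathfrak B)$.

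**Step 1.** *If $y\in\mathcal P$, $t>0$ and $t\max y<1$, then $y/(1-ty)\in\mathcal P$.*

The gate with one input, $q=0$, $c_1=1$ and $d_1=\sqrt h$ is

$$y\mapsto y+(\kappa-2)hy^2+O(h^2),$$

with a smooth remainder. It is a consistent one-step scheme for $\dot y=y^2$. With $h=t/((\kappa-2)N)$, its $N$-th iterate converges to the time-$t$ map $y/(1-ty)$ as $N\to\infty$. The convergence holds with all derivatives, uniformly on $[0,\max y]$.

**Step 2.** *If $y\in\mathcal P$, $\alpha\in\mathbb R$ and $\alpha+y>0$, then $1/(\alpha+y)$ and $\alpha+y$ belong to $\mathcal P$.*

Let $b=\kappa-2$. The gate with inputs $(b,y)$, $q=0$, $c=(1,0)$ and $d=(1,1)$ is

$$\psi(y)=b-\frac{b^2y}{(1+b+y)^2}.$$

Rescaling its input and output, we obtain functions $y_\delta=1-\delta y+O(\delta^2)$ in $\mathcal P$. Take $t=1-\delta\alpha$. For small $\delta>0$,

$$1-ty_\delta=\delta(\alpha+y)+O(\delta^2)>0.$$

By Step 1, $\delta y_\delta/(1-ty_\delta)\in\mathcal P$, and this function tends to $1/(\alpha+y)$. Applying the same argument to $1/(\alpha+y)$, with zero shift, gives $\alpha+y\in\mathcal P$.

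**Step 3.** Let $y\in\mathcal P$ and $\alpha>\max y$. Step 1 with $t=1/\alpha$ gives

$$\frac1{\alpha-y}=t+t^2\frac y{1-ty}\in\mathcal P.$$

By Step 2, $\alpha-y\in\mathcal P$. Hence $\mathcal Y=\mathcal P+\mathbb R$ is a vector space. By Step 2 its strictly positive elements lie in $\mathcal P$, and so $\mathcal Y$ is closed. For $y\in\mathcal Y$,

$$y^2=\lim_{\delta\to0}\delta^{-2}\Big(\frac1{1+\delta y}-1+\delta y\Big)\in\mathcal Y.$$

Thus $\mathcal Y$ is a closed algebra containing the coordinates. Polynomials are dense in $C^{r+2}(\mathfrak B)$, and the lemma follows. ∎

### IV. A construction with separated time scales

We use two standard facts on invariant manifolds, phrased in the terms of Definition 2.2.

**(F1) Regular perturbations** (Fenichel [6], Hirsch–Pugh–Shub [10, Theorem 4.1]). Suppose that $(\mathcal V,x_0,\theta)$ realizes $g$. Perturb $\mathcal V$ and $\theta$ slightly in $C^{r+2}$ on a neighborhood of $\iota(M)$ and of the forward orbit of $x_0$. Then the perturbed system realizes a field $C^r$-close to $g$, through an embedding $C^{r+1}$-close to $\iota$.

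**(F2) Singular perturbations** (Fenichel [8, Theorem 9.1], combined with (F1)). Consider a smooth system

$$x'=\mathfrak a(x,y,\eta),\qquad\eta^2y'=\mathfrak b(x,y,\eta),$$

with initial point $(x_0,y_0)$ and smooth output $\theta(x,y,\eta)$. Let $h$ be smooth, with $\mathfrak b(x,h(x),0)=0$. Assume the following.

- The reduced system, obtained by setting $\eta=0$ and $y=h(x)$, realizes $g$.
- The matrix $\partial_y\mathfrak b(x,h(x),0)$ is Hurwitz on the reduced invariant manifold and along the reduced orbit of $x_0$.
- The solution of $\dot y=\mathfrak b(x_0,y,0)$ starting at $y_0$ tends to $h(x_0)$.

Then for small $\eta>0$ the full system realizes a field $g_\eta$. As $\eta\to0$, $g_\eta\to g$ in $C^r$ and the embeddings tend to $(\iota,h\circ\iota)$.

To see how (F2) follows, note that Fenichel's theorem gives an attracting slow manifold converging to the graph of $h$ in $C^{r+2}$. We apply (F1) on that manifold. The transverse contraction rate is of order $\eta^{-2}$, so normal attraction holds in the full space. The third assumption puts the given orbit on a stable fiber whose base point is close to $x_0$.

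**Lemma 3.4.** *Let $\kappa>2$, and let $f$ be a smooth field on $M$. There are matrices $A,C,D$ such that*

$$\begin{cases}Z'=A^\top Z+ZA+(C+D\Theta)^\top Z(C+D\Theta)+\kappa(I+\Theta^\top\Theta),\qquad Z(0)=0,\\ \Theta=-(I+D^\top ZD)^{-1}D^\top ZC,\end{cases}\tag{3.10}$$

*with output $\Theta$, realizes a field as close to $f$ in $C^r$ as desired. The invariant manifold consists of positive definite matrices. Moreover, $A$ can be taken diagonal, with entries below any prescribed negative number.*

*Proof.* **Step 1. Extension of $f$.** Embed $M$ in $(1,2)^p$ with $p\ge\dim M+2$, and identify a thin tubular neighborhood with part of the normal bundle. Lift $f$ by the normal connection and add a strong linear contraction of the fibers. Then $M$ is normally attracting.

Choose a smooth embedded arc that starts at $0$ with velocity $(1,\dots,1)$, continues in $(0,3)^p$, and merges with an orbit in the tube. By a partition of unity there is a smooth field $\hat f$ on $\mathbb R^p$ with these properties:

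- it agrees with the lifted field near $M$;
- it has this arc as an orbit;
- $\hat f_i>0$ on the face $z_i=0$ of $\mathfrak B$, for each $i$.

Choose $L>0$ such that $\|D\varphi^g_\tau\|\le Ke^{L|\tau|}$ whenever $\|g-f\|_{C^1}\le1$. Fix any $\lambda>(r+1)L$ so large that the functions $z_i+\hat f_i(z)/\lambda$ are strictly positive on $\mathfrak B$.

**Step 2. A circuit.** By Lemma 3.3, these $p$ functions can be approximated by a finite circuit of gates. Its nodes $1,\dots,p$ are the inputs. Each later node has a value

$$z_j=\mathfrak g_j(z_1,\dots,z_{j-1}),$$

with parameters $q_j,c_{ij},d_{ij}$. For each input we also add a gate with $c=d=1$ that reads only that input. Its control is $\theta=-z_i/(1+z_i)$, so the controls determine the inputs.

Next we insert copy gates, so that each node with a nonzero $d$-vector reads only its own copies of its inputs. These copies are read by no other node. We copy the $i$-th output to a new node $o(i)$ that no gate reads. Finally, we raise every zero $q_j$ to a small positive value and choose small $q_1,\dots,q_p>0$.

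The resulting map $\Psi_i=z_{o(i)}+\kappa q_i$ can be made so close to $z_i+\hat f_i/\lambda$ that, by (F1),

$$z'=\lambda(\Psi(z)-z),\qquad z(0)=0,\tag{3.11}$$

realizes a field close to $f$, with the list of controls as output. Only values on $\mathfrak B$ matter here, since the field points inward on the faces $z_i=0$.

Let $n=m$ be the number of nodes. Define $C_0=(c_{ij})$, $D=(d_{ij})$ and $Q_0=\operatorname{diag}(q_j)$. For $i\le p$, the $i$-th column of $C_0$ is the unit vector with index $o(i)$, and the $i$-th column of $D$ is zero. Put

$$\Theta_0(Z)=-(I+D^\top ZD)^{-1}D^\top ZC_0,$$

$$\Phi(Z)=(C_0+D\Theta_0)^\top Z(C_0+D\Theta_0)+\kappa(Q_0+\Theta_0^\top\Theta_0).$$

Suppose that $Z$ is diagonal outside its leading $p\times p$ block. Because of the copy gates, $D^\top ZD$, $D^\top ZC_0$ and $\Theta_0$ are then diagonal, and so is the leading block of $\Phi(Z)$. If $Z=\operatorname{diag}(z_j)$, the diagonal of $\Theta_0$ lists the controls of the gates, and

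$$\Phi_{jj}=\mathfrak g_j(z_1,\dots,z_{j-1})\quad(j>p),\qquad\Phi_{ii}=z_{o(i)}+\kappa q_i\quad(i\le p).\tag{3.12}$$

**Step 3. The rates.** Let $\Lambda=\operatorname{diag}(\lambda_j)$, with $\lambda_j=\lambda$ for $j\le p$ and $\lambda_j=\rho^j/\eta^2$ for $j>p$. We will take $\rho$ large and then $\eta$ small. Choose

$$A=-\Lambda/2,\qquad C=C_0\Lambda^{1/2},$$

and use the state weight $\Lambda Q_0$ in place of $I$ in the last term of the equation for $Z$. A diagonal change of state variables will restore the weight $I$ without changing $A$. Now $\Theta=\Theta_0\Lambda^{1/2}$, and the equation reads

$$Z_{jk}'=-\tfrac12(\lambda_j+\lambda_k)Z_{jk}+\sqrt{\lambda_j\lambda_k}\,\Phi_{jk}(Z).$$

Let $x$ be the leading $p\times p$ block of $Z$, and let $y$ list the other entries. Then

$$x_{ij}'=\lambda(\Phi_{ij}-x_{ij}),\qquad\eta^2y_{jk}'=-\mu_{jk}(y_{jk}-\gamma_{jk}\Phi_{jk})+O(\eta),\tag{3.13}$$

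with a remainder that is smooth in $\eta$. The numbers $\mu_{jk}>0$ and $\gamma_{jk}$ do not depend on $\eta$. We have $\gamma_{jj}=1$, and $0\le\gamma_{jk}\le2\rho^{-1/2}$ for $j\ne k$.

**Step 4. The fast equation.** Set $L_i=3$ for $i\le p$, and inductively

$$L_j=1+\max\{\mathfrak g_j(z):0\le z_i\le L_i\text{ for }i<j\}.$$

Consider the box

$$-\delta\le Z_{ii}\le3\ \ (i\le p),\qquad0\le Z_{jj}\le L_j\ \ (j>p),\qquad|Z_{jk}|\le\delta\ \ (j\ne k).$$

For small $\delta$, the map $\Phi$ is smooth near this box and $0<\Phi_{jj}<L_j$ for $j>p$. The absolute row sums of its Jacobian are bounded there by some $K_0\ge1$, independently of small $\delta$. Put

$$\|y\|_*=\max\Big\{\max_{j\ne k}|y_{jk}|,\ \max_{j>p}(4K_0)^{-j}|y_{jj}|\Big\},\qquad\mathcal T_x(y)=\big(\gamma_{jk}\Phi_{jk}(x,y)\big).$$

By (3.12), $\partial\Phi_{jj}/\partial Z_{ii}$ vanishes at diagonal matrices when $i\ge j>p$. So the weighted row sums of $D\mathcal T_x$ that belong to diagonal entries are at most $\frac14+o(1)$ as $\delta\to0$. Fix $\delta$ so that they are at most $\frac12$. The other weighted row sums are at most $2\rho^{-1/2}K_0(4K_0)^n$.

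For large $\rho$, the map $\mathcal T_x$ therefore sends the $y$-box into its interior and is a $\frac12$-contraction. Let $h_\rho(x)$ be its fixed point, which is smooth in $x$. The fast equation is

$$\dot y_{jk}=-\mu_{jk}(y-\mathcal T_x(y))_{jk}.$$

It leaves the box invariant. Along its solutions, the upper right derivative of $\|y-h_\rho(x)\|_*$ is at most

$$-\tfrac12(\min\mu_{jk})\,\|y-h_\rho(x)\|_*.$$

Hence $h_\rho(x)$ attracts the whole box, including $y=0$. Its linearization is Hurwitz by Gershgorin's theorem in the weighted coordinates.

**Step 5. The reduced equation.** By the implicit function theorem, $h_\rho$ converges in $C^{r+2}$ as $\rho\to\infty$. The limit is the fixed point for $\gamma_{jk}=0$, $j\ne k$, and its off-diagonal entries vanish. Write $z$ and $w$ for the diagonal and off-diagonal entries of $x$. By Step 2, the limiting reduced equation has the form

$$z'=\lambda(\widetilde\Psi(z,w)-z),\qquad w'=-\lambda w,\qquad\widetilde\Psi(z,0)=\Psi(z).$$

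On $w=0$ this is (3.11). Since $\lambda>(r+1)L$, the variables $w$ do not destroy normal attraction. So the limiting equation realizes the same field as (3.11), with output $\Theta_0$.

Now fix $\rho$ large by (F1), and then $\eta$ small by (F2). The invariant manifold can be made arbitrarily close to a fixed compact set of positive diagonal matrices, so its points are positive definite. For small $\eta$ we also have $A\le-\frac\lambda2I$, and $\lambda$ was arbitrarily large. ∎

### V. Transfer to the state equation

Apply Lemma 3.4 with $\kappa=3$, and call the resulting matrices $\bar A,\bar C,\bar D$ and their dimensions $\bar n,m$. After dividing $Z$ by 3, equation (3.10) becomes

$$\begin{cases}Z'=\bar A^\top Z+Z\bar A+\bar H^\top Z\bar H+I+\Theta_1^\top\Theta_1,\qquad\bar H=\bar C+\bar D\Theta_1,\\ (\tfrac13I+\bar D^\top Z\bar D)\Theta_1+\bar D^\top Z\bar C=0.\end{cases}\tag{3.14}$$

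We enlarge the state space to $\mathbb R^{\bar n}\times\mathbb R^m$. Let $a=1/\sqrt3$, let $\nu,c>0$ be parameters, and put

$$E=\begin{pmatrix}0\\ I_m\end{pmatrix},\qquad A_e=\begin{pmatrix}\bar A&0\\0&-\nu I\end{pmatrix},\qquad C_e=\begin{pmatrix}\bar C&0\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}\bar D\\0\end{pmatrix}.$$

Define a problem with $\widetilde A=0$, $\widetilde C=0$, $\widetilde D=0$ by

$$\begin{gathered}A=A_e-cC_e-\tfrac{c^2}2I,\qquad B=-cD,\qquad C=C_e+cI,\qquad\widetilde B=-2\nu aE,\\
\ell_1=\ell_2=\begin{pmatrix}I&aE\\ aE^\top&I\end{pmatrix},\qquad G_1=G_2=\frac{EE^\top}{2\nu}.\end{gathered}\tag{3.15}$$

Since $a<1$, (H1) holds. With $F_e=A_e+\widetilde B\Theta$ and $H_e=C_e+D\Theta$, we have

$$F=F_e-cH_e-\tfrac{c^2}2I,\qquad H=H_e+cI.$$

Hence, for every matrix $Y$,

$$F^\top Y+YF+H^\top YH=F_e^\top Y+YF_e+H_e^\top YH_e.\tag{3.16}$$

The same cancellation occurs in $A^\top Y+YF+C^\top YH$ and in $A^\top Y+YA+C^\top YC$.

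**Lemma 3.5.** *If $\nu$ is large and then $c$ is large, the CLES of (3.15) realizes a field arbitrarily $C^r$-close to the one realized by (3.14).*

*Proof.* **Step 1. A closed subsystem.** By the cancellations above, $c$ disappears from the last three equations of (2.3). The fourth gives $E^\top U_4\equiv E^\top/(2\nu)$. Then $Y=E^\top U_3$ satisfies

$$Y'=-\nu Y+YF_e+E^\top+2a\Theta,$$

and $U_3$ enters the equation for $U_2$ only through $2\nu a(\Theta^\top Y+Y^\top\Theta)$. Introduce

$$P=Y-\frac{E^\top}{2\nu},\qquad\Sigma=U_2-EP-P^\top E^\top-\frac{EE^\top}{2\nu},\qquad\Omega=c(U_2-U_1).$$

All three vanish at $\tau=0$. Using $E^\top H_e=0$ and $E^\top F_e=-\nu E^\top-2\nu a\Theta$, we find

$$\begin{aligned}P'&=-\nu P+PF_e+a\Theta,\\ \Sigma'&=F_e^\top\Sigma+\Sigma F_e+H_e^\top\Sigma H_e+I-EE^\top+\Theta^\top\Theta.\end{aligned}\tag{3.17}$$

Let $\eta=1/c$. Subtracting the first equation of (2.3) from the second gives

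$$\begin{aligned}\eta^2\Omega'={}&-\Omega-\eta(H_e^\top\Omega+\Omega H_e)+\eta^2(F_e^\top\Omega+\Omega F_e)\\&+2\eta\nu a(\Theta^\top Y+Y^\top\Theta).\end{aligned}\tag{3.18}$$

Relation (2.2) becomes

$$(I+D^\top\Sigma D)\Theta+D^\top\Sigma C_e=2\nu a\big(E^\top\Sigma+P+(PE)^\top E^\top\big)-(D-\eta\widetilde B)^\top\Omega.\tag{3.19}$$

System (3.17)–(3.19) is closed and smooth in $\eta$, and its fast equation is $\dot\Omega=-\Omega$. By (F2), it suffices to treat (3.17), (3.19) with $\Omega=0$ and $\nu$ large.

**Step 2. The limit $\nu\to\infty$.** Write

$$\Sigma=\begin{pmatrix}Z&\Sigma_1^\top/\nu\\ \Sigma_1/\nu&\Sigma_2/\nu\end{pmatrix},\qquad P=\frac1\nu(P_1,P_2),\qquad\Theta=(\Theta_1,\Theta_2).$$

Put $\bar{\mathcal K}=I+\bar D^\top Z\bar D$ and $\bar H=\bar C+\bar D\Theta_1$. With $\Omega=0$, relation (3.19) reads

$$\bar{\mathcal K}\Theta_1+\bar D^\top Z\bar C=2a(\Sigma_1+P_1),\qquad\bar{\mathcal K}\Theta_2=2a(\Sigma_2+P_2+P_2^\top).$$

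System (3.17) reads

$$\begin{aligned}
Z'&=\bar A^\top Z+Z\bar A+\bar H^\top Z\bar H+I+\Theta_1^\top\Theta_1-2a(\Sigma_1^\top\Theta_1+\Theta_1^\top\Sigma_1),\\
\nu^{-1}\Sigma_2'&=-2\Sigma_2-2a(\Sigma_2\Theta_2+\Theta_2^\top\Sigma_2)+\Theta_2^\top\bar{\mathcal K}\Theta_2,\\
\nu^{-1}P_2'&=-2P_2-2aP_2\Theta_2+a\Theta_2,\\
\nu^{-1}\Sigma_1'&=-(I+2a\Theta_2)^\top\Sigma_1-2a\Sigma_2\Theta_1+\Theta_2^\top(\bar D^\top Z\bar H+\Theta_1)+\nu^{-1}\Sigma_1\bar A,\\
\nu^{-1}P_1'&=-P_1-2aP_2\Theta_1+a\Theta_1+\nu^{-1}P_1\bar A.
\end{aligned}$$

At $\nu^{-1}=0$, the four fast equations have the rest point

$$\Sigma_2=0,\qquad P_2=0,\qquad\Sigma_1=0,\qquad P_1=a\Theta_1.$$

There $\Theta_2=0$. Since $1-2a^2=\frac13$, the reduced equation is exactly (3.14), with output $(\Theta_1,0)$.

In the order $(\Sigma_2,P_2,\Sigma_1,P_1)$, the linearization of the fast equations at this point is block triangular. Its diagonal blocks are

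$$-2I,\qquad V\mapsto-2V+2a^2\bar{\mathcal K}^{-1}(V+V^\top),\qquad-I,\qquad-I+2a^2\bar{\mathcal K}^{-1}.$$

For $Z\ge0$ we have $\|\bar{\mathcal K}^{-1}\|\le1$. As $2a^2<1$, all four blocks are Hurwitz. At $Z=0$ the rest point is zero, which is also the initial value of the fast variables. Thus (F2) applies with $\eta=\nu^{-1/2}$. ∎

**Lemma 3.6.** *For the problem (3.15), and for all horizons, initial pairs and controls,*

$$|\sqrt J-\sqrt{J_0}|\le\frac{2\sqrt\nu}c\sqrt{J_0}.$$

*Proof.* The states with and without the mean-field term differ by $E\Delta$, where

$$d\Delta=\big[-(\nu+\tfrac{c^2}2)\Delta-2\nu a\mathbb E_tu\big]ds+c\Delta\,dW,\qquad\Delta(t)=0.$$

Put $\mu=\mathbb E_t\Delta$. Young's convolution inequality gives

$$\|\mu\|_{L^2(t,T)}\le\frac{4\nu a}{c^2}\|\mathbb E_tu\|_{L^2(t,T)}.$$

Itô's formula gives $\frac d{ds}\mathbb E_t|\Delta|^2=-2\nu\mathbb E_t|\Delta|^2-4\nu a\langle\mu,\mathbb E_tu\rangle$. Hence

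$$\begin{aligned}\mathbb E_t\Big\{\int_t^T|\Delta|^2ds+\frac{|\Delta(T)|^2}{2\nu}\Big\}&=-2a\int_t^T\langle\mu,\mathbb E_tu\rangle\,ds\\&\le\frac{8\nu}{3c^2}\,\mathbb E_t\int_t^T|u|^2ds\le\frac{4\nu}{c^2}\,2J_0.\end{aligned}$$

The last step uses $\ell_2[(X,u)]\ge\frac23|u|^2$. The left side is twice the quadratic cost of the pair $(E\Delta,0)$. The triangle inequality for the associated seminorm proves the claim. ∎

### VI. Completion of the proofs

*Proof of Theorem 2.1.* By Lemma 3.1, the forward orbits of a bounded subset of $\Gamma$ lie in a bounded convex subset of $\Gamma$. Integrating the estimate of Lemma 3.2 along segments, we see that the time-$\tau$ map has Lipschitz constant at most $Ke^{-b\tau}$ on that convex set. In particular,

$$|U(\tau+\sigma)-U(\tau)|\le Ke^{-b\tau}\qquad\text{for all }\sigma\ge0.$$

So $U$ converges exponentially to a stationary point, and there is only one such point in $\Gamma$. The gain converges by (2.2).

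Let $U$ be any nonnegative stationary point. Then $F^\top U_i+U_iF<0$, so $U_i>0$ and $F$ is Hurwitz. By (3.2), $U\in\Gamma$, and therefore $U=U^\infty$. The inequality $F^\top U_2+U_2F+H^\top U_2H<0$ shows that $\Theta^\infty$ stabilizes (2.1).

Finally, assume only (H1), and suppose that $U_2$ is bounded. Let $P(\tau)$ be the value matrix of the classical SLQ problem for (2.1), with running weight $\ell_2$ and no terminal cost. Formula (3.1), applied to (2.4), gives $P\le U_2$. Since $P$ is nondecreasing, it converges to a positive definite stationary solution of the classical Riccati equation. This limit and its gain satisfy $F^\top P+PF+H^\top PH=-\ell_2^\Theta<0$, which implies (H2). ∎

*Proof of Theorem 2.2.* Take the matrices of Lemma 3.4, with $A\le-\frac\lambda2I$ and $\lambda>(r+1)L$ as in its proof. Since $B=0$, the equation for $U_2$ is (3.10), and it realizes a field $g$ close to $f$. The other equation is

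$$U_1'=AU_1+U_1A+\mathcal G(U_2),\qquad\mathcal G(U_2)=H^\top U_2H+I+\Theta^\top\Theta.$$

Over the invariant manifold it has the invariant graph

$$U_1(z)=\int_0^\infty e^{sA}\,\mathcal G\big(\iota(\varphi^g_{-s}(z))\big)\,e^{sA}\,ds>0,\qquad z\in M.$$

Because $\lambda>(r+1)L$, this graph is $C^{r+1}$ and normally attracting. By asymptotic phase and variation of constants, it attracts the solution starting at zero. That solution is bounded, so (H2) follows from the last assertion of Theorem 2.1. ∎

*Proof of Corollary 2.1.* Apply Theorem 2.2 with $2<\kappa<\kappa_0$. For (i), take a nowhere vanishing field on the circle and use (2.5). For (ii), take a field on the circle with the prescribed number of hyperbolic sinks. For (iii), take the geodesic flow of a closed hyperbolic surface. Each of these properties is $C^1$-open. System (2.4) depends smoothly on the data, so (F1) gives the conclusions on a neighborhood. There the solution is bounded, so (H2) holds. ∎

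*Proof of Theorem 2.3.* Use the problem (3.15), with $\nu$ large and then $c$ large. Lemmas 3.4 and 3.5 give (iii), and Lemma 3.6 gives (i).

The solution of (3.14) is bounded. By the last paragraph of the proof of Theorem 2.1, the system with coefficients $(\bar A,0,\bar C,\bar D)$ has a stabilizing gain $\bar\Theta$. By (3.16), the gain $(\bar\Theta,0)$ stabilizes (2.1) if and only if the system

$$dx=\bar Ax\,ds+(\bar C+\bar D\bar\Theta)x\,dW,\qquad dv=(-\nu v-2\nu a\bar\Theta x)\,ds$$

is stable in mean square. This system is triangular with stable diagonal parts. Hence (H2) holds, and Theorem 2.1 gives (ii). ∎

## 4. Concluding remarks

For constant coefficients and positive definite running weights, the ratio 2 between the weights on fluctuations and on conditional means is the exact dimension-free threshold for convergence of the game strategy. It is also the threshold for the variational strategy when the state equation has no mean-field terms. When such terms are present, the two notions can behave in entirely different ways, even for a functional that is almost time consistent.

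Several questions remain open. Our constructions give no useful bound on the dimension, and we do not know the smallest dimensions in which oscillation or chaos occurs. We do not know a sharp condition on $\widetilde A,\widetilde B,\widetilde C,\widetilde D$ under which (2.3) converges. It would also be of interest to extend the identity (3.6) to random coefficients.
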